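# The Optimal Mixture in Boosting Variational Inference: A Four-Thirds Law for Gaussian and Flat Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference minimizes the reverse KL divergence over mixtures of simple densities, adding components until a duality gap is small. Existing analyses bound the error after a given number of steps, but not the size of the limiting mixture. We determine this size for unit-variance Gaussian components with means in $[-R,R]$, $R\ge1$, when the target is a centered Gaussian of standard deviation $S\ge2$ or is flat ($S=\infty$). The optimal mixture has $\Theta(R^{4/3}+R^2/S)$ components, with absolute constants. The lower bound also holds for every mixture whose duality gap is at most $\exp(-(R^{1/3}+R/S)^2)$.

The flat case is the capacity problem for the amplitude-constrained Gaussian channel. Its optimal input therefore has $\Theta(R^{4/3})$ mass points, as numerical and heuristic studies had predicted. The best earlier bounds we know are $\Omega(R\sqrt{\log R})$ and $O(R^2)$.

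## 1 Introduction

Variational Inference (VI) replaces a posterior by the closest member of a tractable family. Boosting enlarges the family to its convex hull and builds a mixture one component at a time [6, 11, 14]. Locatello et al. [10] study this procedure for base families with a bounded parameter space, and they propose the Frank-Wolfe (FW) duality gap as a stopping criterion.

Consider a user who keeps lowering the stopping tolerance. The mixture might have to grow forever, or some finite mixture might close the gap exactly. In the second case, its size is the point beyond which extra components are useless. A convergence rate does not reveal this number.

The question is delicate even for a wide Gaussian posterior and narrow Gaussian components. Without a bound on the means, the best mixing distribution is continuous. With a bound, however large, it is discrete. One might expect its atoms to lie about one component width apart, but they are much denser.

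Our contributions are the following. Throughout, the components have unit variance and means in $[-R,R]$ with $R\ge1$.

- For a centered Gaussian target of standard deviation $S\in[2,\infty]$, we prove that the optimal mixture has $\Theta(R^{4/3}+R^2/S)$ components.
- For these targets, we show that an exponentially small duality gap already requires this many components, however they are chosen.
- We deduce that the capacity-achieving input of the Gaussian channel with amplitude limit $R$ has $\Theta(R^{4/3})$ mass points. With an additional power limit $P\ge10$, it has $\Theta(R^{4/3}+R^2/\sqrt P)$.

### 1.1 Related work

Boosting VI was introduced in [6, 14] and analyzed as a FW method [8] in [10, 11]. Later work changes the divergence [3] or the step size [4]. Approximation by Gaussian mixtures with a prescribed number of components is studied in [7, 12]. These works do not determine the size of the exact optimizer. For nonparametric maximum likelihood, Polyanskiy and Wu [15] bound the analogous quantity by counting complex zeros.

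The closest results concern channel capacity. Smith [16] proved in 1971 that the optimal input of the amplitude-constrained Gaussian channel is finitely supported. Dytso et al. [5] placed its size between $\Omega(R)$ and $O(R^2)$. Wang, Barletta and Dytso [17] raised the lower bound to $\Omega(R\sqrt{\log R})$. The exponent $4/3$ was observed numerically by Mattingly et al. [13] and derived non-rigorously by Abbott and Machta [1].

We borrow from [5] the combination of Karlin's oscillation theorem [9] with complex zero counting. Comparing two solutions through their number of crossings is a classical technique for parabolic equations [2]. Deducing many atoms from a very accurate approximation is the strategy of [12, 17]. The new ingredients are a family of comparison mixtures with slowly varying spacing, and a weighted estimate of the error far from the boundary.

Section 2 sets up the problem and Section 3 states the results. Section 4 presents the steps of the argument. All proofs are in the appendix.

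**Notation.** We write $\varphi_t$ for the centered Gaussian density of variance $t$, and $\varphi=\varphi_1$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides absolute constants. We set
$$k_0:=R^{1/3}+R/S,\qquad\text{so that}\qquad Rk_0=R^{4/3}+R^2/S .$$

## 2 Boosting with bounded means

The base family is $\mathcal A=\{\varphi(\cdot-m):|m|\le R\}$. A probability measure $\rho$ on $[-R,R]$ defines the mixture $q_\rho=\varphi*\rho$. The unnormalized target is $p_S(x)=e^{-x^2/(2S^2)}$, with $p_\infty\equiv1$. Boosting minimizes the negative ELBO
$$f(\rho):=\int q_\rho\log\frac{q_\rho}{p_S}. \tag{1}$$
For finite $S$, this is the KL divergence to $\mathcal N(0,S^2)$ up to an additive constant. Let $f^\star$ be its minimum. The duality gap
$$\operatorname{gap}(\rho):=f(\rho)-\min_{|m|\le R}\Big(\varphi*\log\frac{q_\rho}{p_S}\Big)(m)$$
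is an upper bound on $f(\rho)-f^\star$ by convexity [10, Lemma 4]. The following facts are standard.

**Lemma 1.** *The objective (1) has a unique minimizer $\rho^\star$, with mixture $q^\star$. The function $\varphi*\log(q^\star/p_S)-f^\star$ is nonnegative on $[-R,R]$ and vanishes on the support of $\rho^\star$. For every $\rho$, $D^{KL}(q_\rho\|q^\star)\le f(\rho)-f^\star$.*

## 3 The size of the optimal mixture

Let $K(R,S)$ be the number of points in the support of $\rho^\star$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $R\ge1$ and $S\in[2,\infty]$,*
$$c\Big(R^{4/3}+\frac{R^2}{S}\Big)\le K(R,S)\le C\Big(R^{4/3}+\frac{R^2}{S}\Big).$$

**Theorem 3.** *Let $R\ge1$ and $S\in[2,\infty]$. If $f(\rho)-f^\star\le e^{-k_0^2}$, then the support of $\rho$ has at least $cRk_0$ points. This applies in particular when $\operatorname{gap}(\rho)\le e^{-k_0^2}$.*

The proofs are in Appendices A.4 and A.5.

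**Discussion.**There are two regimes. For $S\ll R^{2/3}$, the size is of order $R^2/S$, so enlarging the parameter space keeps increasing it even when the added region has almost no posterior mass. For $S\gg R^{2/3}$, the size is of order $R^{4/3}$, as for a flat target.

Any procedure that starts from one component and adds at most one per iteration needs at least $cRk_0-1$ iterations to reach the tolerance $e^{-k_0^2}$. This holds for every linear minimization oracle and step size rule. Conversely, global optimization over mixtures with $CRk_0$ components closes the gap exactly. We do not claim that the usual FW variants terminate, since they do not move earlier means.

### 3.1 Channel capacity and product targets

Let $X\sim\rho$ and $Y=X+\xi$, with $\xi$ an independent standard Gaussian. For $S=\infty$, minimizing (1) is the same as maximizing the mutual information $I(X;Y)$.

**Corollary 4.** *Let $R\ge1$. The input maximizing $I(X;Y)$ subject to $|X|\le R$ has $\Theta(R^{4/3})$ mass points. Under the additional constraint $\mathbb EX^2\le P$, with $P\ge10$, it has $\Theta(R^{4/3}+R^2/\sqrt P)$ mass points.*

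**Corollary 5.** *Take components $\mathcal N(m,I_d)$ with $m\in\prod_j[-R_j,R_j]$ and the target $\prod_jp_{S_j}(x_j)$, where $R_j\ge1$ and $S_j\in[2,\infty]$. The optimal mixture has exactly $\prod_jK(R_j,S_j)$ components.*

The proofs are in Appendix A.6.

## 4 Controlling the distance between components

We first remove the target from the optimality conditions. Set
$$p:=e^{f^\star}p_S,\qquad \tau:=1-S^{-2}\in[3/4,1],\qquad v:=\tau+\tau^2 .$$
Then $p=\varphi*\varpi$, where $\varpi$ is a positive multiple of $e^{-m^2/(2(S^2-1))}$, constant if $S=\infty$. Completing the square gives
$$\varphi(x-m)\,\varpi(m)=p(x)\,\varphi_\tau(\tau x-m). \tag{2}$$
Define
$$\mu:=\rho^\star/\varpi,\qquad g:=\varphi_\tau*\mu-1,\qquad \mathcal H\sigma:=\varphi_{\tau^2}*\log(\varphi_\tau*\sigma).$$
By (2), $q^\star(x)/p(x)=1+g(\tau x)$. Hence $\mathcal H\mu(\tau m)=(\varphi*\log(q^\star/p))(m)$, and Lemma 1 reads
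$$\mathcal H\mu(\tau m)\ge0\quad(|m|\le R),\qquad \mathcal H\mu(\tau m)=0\quad(m\in\operatorname{supp}\mu). \tag{3}$$

For $x\notin\operatorname{supp}\mu$, let $\ell(x)\in(0,\infty]$ be the length of the connected component of $\mathbb R\setminus\operatorname{supp}\mu$ that contains $x$. We call the bounded components *cells*.

The next two lemmas show that an interval without mass forces a visible error, and that this error limits the number of nearby zeros of $g$.

**Lemma 6.** *Let $\sigma$ be a finite positive measure with no mass in $(x_0-r,x_0+r)$, where $0<r\le1$. Then*
$$\int|\varphi_\tau*\sigma-1|(x)\,e^{-(x-x_0)^2/4}\,dx\ge c\,e^{-17/r^2}.$$

**Lemma 7.** *If $k\ge k_0$ and $\ell(x)\ge2/k$, then $g$ has at most $Ck^2$ zeros in $[x-k,x+k]$. The total number $Z$ of real zeros of $g$ satisfies $K(R,S)\le Z\le CR^2$.*

In particular, the support is a finite set $m_1<\dots<m_K$.

### 4.1 Few cells are short

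The upper bound rests on a comparison principle.

**Lemma 8.** *Let $\sigma$ be a positive measure carried by a discrete set $\mathsf X$ disjoint from $\{m_i\}$, with $\varphi_\tau*\sigma$ bounded above and away from zero. Suppose $\mathcal H\sigma(\tau m_i)>0$ for every $i$. Let $N$ cells meet $\mathsf X$, and let $N'$ cells contain a point $x$ with $\mathcal H\sigma(\tau x)<0$. Then $N'\le N+1$.*

**Proposition 9.** *There are absolute constants $C_0\ge1$ and $0<c_0\le1$ such that, whenever $C_0k_0\le k\le c_0R$, the set $\{x:\ell(x)<2/k\}$ has Lebesgue measure at most $CR^2/k^3$.*

**Discussion.**
The exponent can be seen informally in the flat case. Take a comb $\sigma$ whose teeth have local spacing $2\pi/k(x)$. Then $\mathcal H\sigma$ has a ripple of size about $e^{-k^2}$, whose phase lags that of the comb by $2k^2k'=\frac23(k^3)'$. Where $k^3$ is concave, the minima of the ripple are denser than the teeth. Over a length $R$, the surplus can be of order $k^3/R$. If most cells were shorter than the spacing of the comb, this surplus would contradict Lemma 8 once $k\gg R^{1/3}$.

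### 4.2 No central cell is long

The lower bound follows from Lemma 6 and an estimate showing that the effect of the boundary dies out towards the center.

**Proposition 10.** *There are absolute constants $D\ge1$ and $R_0$ with the following property. Let $R\ge R_0$, $S_1=\min(S,DR^{2/3})$, $\Lambda=R^2/S_1^2$ and $p_1=\varphi_{S_1^2}$. Then*
$$\int p_1\,\Big|\frac{q^\star}{p}-1\Big|\le CR^3e^{-\Lambda/8}.$$

**Discussion.**
We integrate (3) against a Gaussian window of width $S_1$, which gives the boundary an exponentially small weight. The window displaces the convolution by at most $R/S_1^2$ on $[-R,R]$. The relevant frequencies are at most $\sqrt\Lambda$, so the displacement is harmless when $R\sqrt\Lambda/S_1^2$ is small. This is the condition $S_1\gg R^{2/3}$.

## 5 Conclusion

For centered Gaussian targets at least twice as wide as the components, and for flat targets, we have determined the order of the number of components at which boosting with bounded means attains its optimum. The flat case establishes the four-thirds law for the amplitude-constrained Gaussian channel. We have not determined the leading constant. Non-Gaussian targets and components of varying width are not covered.

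## A Proofs of the results

### A.1 Preliminaries

**Proof of Lemma 1.** We have $\varphi(|x|+R)\le q_\rho(x)\le\varphi((|x|-R)_+)$. Dominated convergence therefore makes $f$ weakly continuous on a compact set. It is strictly convex because $\rho\mapsto q_\rho$ is injective.

Let $G=\varphi*\log(q^\star/p_S)$. Differentiating $f$ towards $\delta_m$ gives $G(m)\ge f^\star$. Since $\int G\,d\rho^\star=f^\star$, equality holds on the support. Finally,
$$f(\rho)=D^{KL}(q_\rho\|q^\star)+\int G\,d\rho\ge D^{KL}(q_\rho\|q^\star)+f^\star.\qquad\square$$

**A bound on the mass of $\mu$.** The function $\log(\varphi_\tau*\mu)(y)+y^2/(2\tau)$ is convex, so Jensen's inequality gives $\log(\varphi_\tau*\mu)\le\mathcal H\mu+\tau/2$. By (3), $(\varphi_\tau*\mu)(\tau m)\le e^{1/2}$ at each support point $m$.

Every point of $[m-1,m+1]$ is within $R/S^2+1$ of $\tau m$. It follows that, for every unit interval $I$ and $t\in[1/2,2]$,
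$$\mu(I)\le Ce^{2R^2/S^4},\qquad|(\varphi_t*\mu)(x+iy)|\le Ce^{2R^2/S^4+y^2/(2t)}. \tag{4}$$

We also use the following form of the oscillation theorem [9].

**Lemma 11.** *Let $\sigma\ne0$ be a signed measure with $\varphi_t*|\sigma|$ finite everywhere. If $\mathbb R$ splits into $n+1$ intervals on each of which $\sigma$ has one sign, then $\varphi_t*\sigma$ has at most $n$ real zeros.*

*Proof.* Up to a positive factor and a rescaling of $x$, the convolution is $L(x)=\int e^{xm}\sigma'(dm)$, where $\sigma'$ has the same sign pattern as $\sigma$. The case $n=0$ is clear.

Otherwise we may assume that the signs alternate. Let $a$ separate the first two intervals. Then $(m-a)\sigma'$ has one sign on each of $n$ intervals, and its transform is $e^{ax}(e^{-ax}L)'$. If this measure is zero, then $\sigma'$ is a point mass and $L$ has no zeros. If not, apply induction and Rolle's theorem. $\square$

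### A.2 Proofs of Lemmas 6–8

**Proof of Lemma 6.** Take $x_0=0$ and let $w(x)=(1-x^2)(\sin x/x)^4$. This function is integrable, with
$$\int w=\frac{2\pi}3-\frac\pi2=\frac\pi6 .$$
It can be written as $w(x)=\int_{-4}^4e^{i\xi x}\hat w(\xi)\,d\xi$ with $\hat w$ bounded.

Put $T(x)=w(x/r)e^{-x^2/4}$. Then $T\le0$ for $|x|\ge r$. Also $w(x/r)(e^{-x^2/4}-e^{-r^2/4})\ge0$ everywhere, so $\int T\ge cr$.

For real $\xi$, we have $e^{i\xi x-x^2/4}=(\varphi_\tau*W_\xi)(x)$, where
$$W_\xi(x)=\sqrt{4\pi}\,e^{-\xi^2}\varphi_{2-\tau}(x-2i\xi),\qquad|W_\xi(x)|\le Ce^{\xi^2-x^2/4}.$$
Thus $T=\varphi_\tau*W$ with $|W(x)|\le Ce^{16/r^2-x^2/4}$. Now
$$\int W\,(\varphi_\tau*\sigma-1)=\int T\,d\sigma-\int T\le-cr .$$
The claim follows because $r\ge e^{-1/r^2}$. $\square$

**Proof of Lemma 7.** Since $k\ge1$, Lemma 6 applies to $\mu$ with $r=1/k$ and some $x_0$ within distance $1$ of $x$. Since $R/S^2\le k$, (4) gives $|g(z)|\le Ce^{2k^2+(\operatorname{Im}z)^2}$.

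For a large absolute $C_1$, the points farther than $C_1k$ from $x_0$ therefore contribute at most half of the lower bound in Lemma 6. So there is a real $x_1$ with
$$|x_1-x_0|\le C_1k,\qquad|g(x_1)|\ge ce^{-17k^2}.$$
Apply Jensen's formula to the discs centered at $x_1$ with radii $(C_1+2)k$ and $2(C_1+2)k$. The smaller disc contains $[x-k,x+k]$ and has at most $Ck^2$ zeros.

Taking $x=R+1$ and $k=3R$ bounds the number of zeros in $[-R,R]$ by $CR^2$. On each side of this interval $g$ is strictly monotone, so $Z\le CR^2$.

Finally, $\log(1+g)$ has one sign on each of $Z+1$ intervals. By Lemma 11, $\mathcal H\mu$ has at most $Z$ zeros, and (3) gives $K\le Z$. $\square$

**Proof of Lemma 8.** The $N$ cells that meet $\mathsf X$ split the atoms of $\mu$ into $N+1$ blocks. So $\mu-\sigma$ has one sign on each of $2N+3$ intervals, and $\varphi_\tau*\mu-\varphi_\tau*\sigma$ has at most $2N+2$ zeros.

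The function $\log(\varphi_\tau*\mu)-\log(\varphi_\tau*\sigma)$ has the same zeros. A second application of Lemma 11 shows that $\mathcal H\mu-\mathcal H\sigma$ has at most $2N+2$ zeros.

By (3), this difference is negative at every $\tau m_i$. It is positive at $\tau x$ whenever $x$ lies in a cell and $\mathcal H\sigma(\tau x)<0$. It therefore has at least $2N'$ zeros. $\square$

### A.3 Proof of Proposition 9

Fix $\delta=10^{-3}$. By the choice of $C_0$ and $c_0$, we may assume that $1/k$, $k/R$, $R/(kS)$ and $1-\tau$ are smaller than any required absolute constant. Put
$$\varepsilon=e^{-k^2/2},\qquad\theta(z)=k\big(z+\delta R\sin(z/R)\big).$$
For $|\operatorname{Im}z|\le R$, we have $|\theta'-k|\le2\delta k$, $|\theta''|\le k/R$ and $|\theta'''|\le k/R^2$. Moreover,
$$\operatorname{Im}\theta(x+iy)\ge(1-2\delta)ky\qquad(0\le y\le R). \tag{5}$$

**Step 1: smoothing one harmonic.** Let $F_t=\varphi_t*e^{i\theta}$ for $t\in[1/2,2]$. We claim that on the strip $\Sigma=\{|\operatorname{Im}z|\le R/2\}$ we have $F_t=e^{\omega_t}$, where $\omega_t$ is analytic and
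$$\omega_t=i\theta-\frac t2\theta'^2-\frac{it^2}2\theta'^2\theta''+O\Big(\frac{k^4}{R^2}+\frac kR\Big). \tag{6}$$

Fix $z\in\Sigma$. The map $\zeta\mapsto it\theta'(z+\zeta)$ is a contraction of the disc $|\zeta|\le4k$. Its fixed point $\zeta$ is analytic in $z$, and it is a critical point of
$$\Phi(\zeta)=-\zeta^2/(2t)+i\theta(z+\zeta).$$
In $F_t(z)=\int\varphi_t(s)e^{i\theta(z+s)}ds$, move the contour to $\zeta+\mathbb R$. The linear terms cancel, and the bound on $\theta''$ gives
$$F_t(z)=e^{\Phi(\zeta)}\int\varphi_t(s)\,e^{O(ks^2/R)}\,ds=e^{\Phi(\zeta)}\big(1+O(k/R)\big).$$
With $\zeta_0=it\theta'(z)$, we have $\zeta-\zeta_0=O(k^2/R)$. Since $\Phi'(\zeta)=0$ and $\Phi''=O(1)$, it follows that $\Phi(\zeta)=\Phi(\zeta_0)+O(k^4/R^2)$. Expanding $\theta(z+\zeta_0)$ to second order proves (6).

**Step 2: choosing the weights.** Let $\omega_t^\sharp(z)=\overline{\omega_t(\bar z)}$, and set
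$$A=e^{(\omega_v+\omega_v^\sharp)/2},\qquad Q=e^{\omega_\tau+\omega_\tau^\sharp}.$$
On the real line, $A=|F_v|$ and $Q=|F_\tau|^2$. The terms of (6) with a factor $i$ cancel in $\omega_t+\omega_t^\sharp$, so
$$\varepsilon^{2.1}\le|A|,|Q|\le\varepsilon^{1.9}\quad\text{on }\Sigma .$$
Define
$$B=2A+\varphi_{\tau^2}*Q-\varepsilon^{2.4},\qquad\beta(z)=\int_{-2k}^{2k}\varphi_v(y)B(z+iy)\,dy .$$
The function $\beta$ is real on $\mathbb R$. For $|\operatorname{Im}z|\le R/4$, it is analytic and bounded by $4\varepsilon^{1.9}$.

Now $(\varphi_v*\beta)(x)$ integrates $B(x+s+iy)$ over $|y|\le2k$ against the radial weight $\varphi_v(s)\varphi_v(y)$. Apply the mean value property on the disc $s^2+y^2\le4k^2$. The weight outside this disc is $e^{-2k^2/v}\le\varepsilon^2$. Hence
$$\varphi_v*\beta=B+O(\varepsilon^{3.9})\quad\text{on }\mathbb R. \tag{7}$$

For $\alpha\in[0,2\pi)$, define the positive measure
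$$\sigma_\alpha=\sum_{x\in\mathsf X_\alpha}\frac{2\pi(1+\beta(x))}{\theta'(x)}\,\delta_x,\qquad\mathsf X_\alpha=\{x\in\mathbb R:\theta(x)+\alpha\in2\pi\mathbb Z\}.$$

**Step 3: computing $\mathcal H\sigma_\alpha$.** Poisson summation in the variable $\theta+\alpha$ gives
$$\varphi_\tau*\sigma_\alpha=\sum_{n\in\mathbb Z}e^{in\alpha}\,\varphi_\tau*\big((1+\beta)e^{in\theta}\big).$$
Let $a$ be $1$ or $\beta$, and let $n\ge1$. Moving the contour to height $y\le R/4$ and using (5) gives, on $\mathbb R$,
$$|\varphi_\tau*(ae^{in\theta})|\le\sup|a|\cdot\exp\big(y^2/(2\tau)-(1-2\delta)nky\big).$$
Use $y=2k$ for $a=1$ and $n\ge2$. Use $y=k$ for $a=\beta$ and $n\ge1$. Negative $n$ give the complex conjugates. Summing, we obtain
$$\varphi_\tau*\sigma_\alpha=1+\varphi_\tau*\beta+2\operatorname{Re}(e^{i\alpha}F_\tau)+O(\varepsilon^{2.8}).$$
Since $|F_\tau|\le\varepsilon^{0.95}$ on $\mathbb R$, expanding the logarithm yields
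$$\log(\varphi_\tau*\sigma_\alpha)=\varphi_\tau*\beta+2\operatorname{Re}(e^{i\alpha}F_\tau)-Q-\operatorname{Re}(e^{2i\alpha}F_\tau^2)+O(\varepsilon^{2.8}).$$

By (5), $|F_\tau(x+ik)|\le e^{-(1-2\delta)k^2}$. Moving the contour to height $k$ then shows that $|\varphi_{\tau^2}*F_\tau^2|\le\varepsilon^{2.8}$ on $\mathbb R$.

Put $\psi(x)=\operatorname{Im}\omega_v(\tau x)$. Convolving the expansion with $\varphi_{\tau^2}$ and using (7), we get
$$\mathcal H\sigma_\alpha(\tau x)=2A(\tau x)\big(1+\cos(\psi(x)+\alpha)\big)-\varepsilon^{2.4}+O(\varepsilon^{2.8}). \tag{8}$$

**Step 4: the minima are denser than the teeth.** Apply Cauchy's estimate to the remainder in (6). For $|x|\le R$, this gives
$$\psi'(x)-\theta'(x)=-\frac{\tau v^2}2(\theta'^2\theta'')'(\tau x)+O\Big(\frac k{S^2}+\frac{k^4}{R^3}+\frac k{R^2}\Big),$$
where $k/S^2$ accounts for $\tau\theta'(\tau x)-\theta'(x)$.

On $[-R,R]$ we have $\cos(x/R)\ge1/2$, and so
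$$(\theta'^2\theta'')'=\theta'^2\theta'''+2\theta'\theta''^2\le-\frac{\delta k^3}{4R^2}.$$
The three error terms are small multiples of $k^3/R^2$, and $\tau v^2/2\ge1$. Therefore
$$\theta'+\frac{\delta k^3}{8R^2}\le\psi'\le2k\quad\text{on }[-R,R]. \tag{9}$$

**Step 5: averaging over the phase.** Draw $\alpha$ uniformly, and let $N,N'$ be the counts of Lemma 8 for $\sigma_\alpha$. Almost surely, $\mathsf X_\alpha$ avoids the points $m_i$.

By (8), $\mathcal H\sigma_\alpha(\tau m_i)\le0$ requires $1+\cos(\psi(m_i)+\alpha)\le\varepsilon^{0.3}$. This has probability at most $C\varepsilon^{0.15}$. Lemma 8 thus applies outside an event of probability $CK\varepsilon^{0.15}$, and $N'\le K$ always. Since $K\le CR^2\le Ck^6$,
$$\mathbb E(N'-N)\le1+CK^2\varepsilon^{0.15}\le2 .$$

Write $\Delta_i\theta$ and $\Delta_i\psi$ for the increments over the cell $(m_i,m_{i+1})$. This cell meets $\mathsf X_\alpha$ with probability $\min(1,\Delta_i\theta/2\pi)$. By (8), it counts towards $N'$ whenever it contains a point with $\psi+\alpha\in\pi+2\pi\mathbb Z$. Consequently,
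$$\sum_i\Big[\min\Big(1,\frac{\Delta_i\psi}{2\pi}\Big)-\min\Big(1,\frac{\Delta_i\theta}{2\pi}\Big)\Big]\le2 .$$
By (9), every term is nonnegative. A cell of length $l<2/k$ has $\Delta_i\psi<2\pi$, so its term is at least $\delta k^3l/(16\pi R^2)$. The total length of such cells is therefore at most $CR^2/k^3$. $\square$

### A.4 Proof of the upper bound in Theorem 2

Let $k_1=C_0k_0$. If $k_1>c_0R$, Lemma 7 already gives $K\le CR^2\le CRk_0$.

Otherwise, let $n(x)$ count the zeros of $g$ in $[x-k_1,x+k_1]\cap[-R,R]$. It vanishes for $|x|>2R$. The two parts of Lemma 7 give, for almost every $x$,
$$n(x)\le C\min\big\{\max(k_1,2/\ell(x)),\,c_0R\big\}^2 .$$
Integrating and applying Proposition 9,
$$2k_1(Z-2)\le\int n(x)\,dx\le CRk_1^2+C\int_{k_1}^{c_0R}k\,\frac{R^2}{k^3}\,dk\le CRk_1^2+\frac{CR^2}{k_1}.$$
Since $k_1\ge R^{1/3}$, we conclude that $K\le Z\le CRk_0$. $\square$

### A.5 Proof of the lower bounds

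**Proof of Proposition 10.** In this proof, $c$ and $C$ do not depend on $D$, and $R$ is large in terms of $D$. Set
$$\tau_1=1-S_1^{-2},\qquad\varpi_1=\varphi_{S_1^2-1},\qquad\eta=R^3e^{-\Lambda/8}.$$
We may assume $2\le S_1\le R$, $\Lambda\ge1$ and $\eta\le1$. Define
$$u_t(x)=(\varphi_t*\mu)(tx)-1,\qquad u=u_\tau=\frac{q^\star}{p}-1,\qquad h=\log(1+u).$$

By (3) and Jensen's inequality,
$$(\varphi_v*\mu)(\tau x)\ge1\qquad(|x|\le R). \tag{10}$$
In particular $\mu(\mathbb R)\ge1$, which gives $h(x)\ge-C(R^2+x^2)$ on $\mathbb R$.

Identity (2), with $S_1$ in place of $S$, shows that $\varphi*(\varpi_1\mu-\varpi_1)=p_1u_{\tau_1}$. Recall that $(\varphi*h)(m)=\mathcal H\mu(\tau m)$. Fubini's theorem and (3) now give
$$\int p_1h\,u_{\tau_1}=-\int\varpi_1\,(\varphi*h)\le C\int_{|m|>R}(R^2+m^2)\,\varpi_1(m)\,dm\le C\eta^2. \tag{11}$$

*Case 1: $S_1=S$.* Then $u_{\tau_1}=u$. Since $u\log(1+u)\ge c\min(u^2,|u|)$, (11) and Cauchy–Schwarz give $\int p_1|u|\le C\eta$.

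*Case 2: $S_1=DR^{2/3}<S$.* Now $R/S^2\le1$. By (4), unit intervals have $\mu$-mass at most $C$, and
$$|u_t(x+iy)|\le Ce^{y^2/2}\qquad(t\in[\tau_1,\tau]).$$
In particular, $u_t$, $u_t'$ and $u_t''$ are bounded on $\mathbb R$.

For $|x|\le R$, (10) and the mass bound force $\mu$ to put mass at least $1/2$ within a bounded distance of $\tau x$. Hence $1+u\ge c$ on $[-R,R]$.

Let $\|\cdot\|$ be the norm of $L^2(p_1)$. The function $(R^2+x^2)\mathbf 1_{|x|>R}$ has norm at most $C\eta$, and $hu\ge0$ everywhere. It follows that
$$\|h\|\le C\|u\|+C\eta,\qquad\int p_1hu\ge c\|u\|^2-C\eta^2. \tag{12}$$

We next compare $u_{\tau_1}$ with $u$. The entire function $\Psi=\sqrt{p_1}\,u_t$ satisfies $|\Psi(x+iy)|\le C\sqrt{p_1(x)}\,e^{y^2}$. Shifting the contour in its Fourier transform gives $|\widehat\Psi(\xi)|\le C\sqrt R\,e^{-\xi^2/4}$. Splitting Plancherel's identity at $|\xi|=\sqrt\Lambda$, we obtain
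$$\|\Psi^{(j)}\|_{L^2(dx)}\le\Lambda^{j/2}\|u_t\|+C\sqrt R\,e^{-\Lambda/8}\qquad(j=1,2).$$

We have $\sqrt{p_1}\,u_t^{(j)}=(\partial_x+x/(2S_1^2))^j\Psi$, and $|x|/S_1^2\le1$ on $[-R,R]$. The same bounds therefore hold, up to a constant factor, for $\|u_t^{(j)}\mathbf 1_{|x|\le R}\|$. The heat equation gives
$$\partial_tu_t=\frac{u_t''}{2t^2}+\frac{x\,u_t'}{t}.$$
Using boundedness of the derivatives for $|x|>R$, and $\Lambda\le R\sqrt\Lambda$, we get
$$\|\partial_tu_t\|\le CR\sqrt\Lambda\,\|u_t\|+C\eta .$$

Now $\tau-\tau_1\le S_1^{-2}$ and $R\sqrt\Lambda/S_1^2=D^{-3}$. Grönwall's inequality yields
$$\|u_{\tau_1}-u\|\le CD^{-3}\|u\|+C\eta .$$
Combining this with (11) and (12),
$$c\|u\|^2\le C\eta^2+\big(C\|u\|+C\eta\big)\big(CD^{-3}\|u\|+C\eta\big).$$
For a sufficiently large absolute $D$, this implies $\int p_1|u|\le\|u\|\le C\eta$. $\square$

**Proof of Theorem 3.** For bounded $R$, the claim holds by decreasing $c$. So assume that $R$ is large, and keep the notation above. Note that $k_0/(2D)\le\sqrt\Lambda\le k_0$.

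By Lemma 1 and Pinsker's inequality, $\int|q_\rho-q^\star|\le\sqrt2\,e^{-\Lambda/2}$. The entropy of $q^\star$ is at most $\frac12\log(2\pi e(1+R^2))$, so $e^{f^\star}\ge c/R$ and $p\ge(c/R)\,p_1$. Together with Proposition 10, this gives
$$\int p_1\Big|\frac{q_\rho}{p}-1\Big|\le C\eta .$$

Put $\sigma=\rho/\varpi$, so that $q_\rho(x)/p(x)=(\varphi_\tau*\sigma)(\tau x)$. Since $S_1\ge2$ and $\tau\ge3/4$, maximizing a quadratic shows that
$$\frac{x^2}{2S_1^2}-\frac{(\tau x-x_0)^2}4\le\frac{8x_0^2}{S_1^2}\qquad\text{for all }x .$$
For $|x_0|\le R/12$, it follows that
$$\int|\varphi_\tau*\sigma-1|(y)\,e^{-(y-x_0)^2/4}\,dy\le CR\,\eta\,e^{\Lambda/18}\le CR^4e^{-\Lambda/15}.$$

Suppose $\rho$ had no mass within $r=17/\sqrt\Lambda$ of $x_0$. Lemma 6 would then bound the left side below by $ce^{-\Lambda/17}$. This is impossible for large $R$, because $\Lambda\ge R^{2/3}/D^2$.

So every interval of length $34/\sqrt\Lambda$ centered in $[-R/12,R/12]$ meets the support of $\rho$. The support therefore has at least $cR\sqrt\Lambda\ge cRk_0$ points. $\square$

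Taking $\rho=\rho^\star$ gives the lower bound in Theorem 2.

### A.6 Proofs of the corollaries

**Proof of Corollary 4.** The first claim is Theorem 2 with $S=\infty$.

For the second, the input $\delta_0$ is strictly feasible. By Lagrange duality, the optimal input minimizes (1) for some $S\in(0,\infty]$. Its power $P'$ is at most $P$, with equality if $S<\infty$. The Gaussian bound on entropy gives
$$f^\star\ge-\frac12\log\big(2\pi e(1+P')\big)+\frac{1+P'}{2S^2}. \tag{13}$$
Comparing with $f(\delta_0)$ yields $P'\le S^2\log(1+P')$. If $S<2$, this would give $P\le4\log(1+P)$, which is false for $P\ge10$. Hence $S\ge2$ and Theorem 2 applies.

Let $r=\min(R,S)$. The uniform input on $[-r,r]$ has objective at most $1-\log(2r)$. So (13) implies
$$\frac{1+P'}{S^2}-\log\frac{1+P'}{r^2}\le C .$$
If $S\le R$, this forces $cS^2\le1+P\le CS^2$. If $S>R$, it forces $1+P\ge cR^2$, and then both $R^2/S$ and $R^2/\sqrt P$ are $O(R)$. In either case, $R^{4/3}+R^2/S$ is comparable to $R^{4/3}+R^2/\sqrt P$. $\square$

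**Proof of Corollary 5.** Let $\rho_j$ be the marginals of $\rho$, and let $f_j$ be the corresponding one-dimensional objectives. The $d$-dimensional objective equals
$$\sum_jf_j(\rho_j)+D^{KL}\Big(q_\rho\,\Big\|\,\bigotimes_jq_{\rho_j}\Big).$$
It is minimized exactly when each $\rho_j$ is optimal and $q_\rho$ is a product. Gaussian convolution is injective, so the unique minimizer is $\bigotimes_j\rho_j^\star$. $\square$
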